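# Orthogonal Nonnegative Matrix Factorization through Cone Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal nonnegative matrix factorization (ONMF) clusters data by fitting it with a cone whose rays are nonnegative and mutually orthogonal. Nguyen and Pimentel-Alarcón recently proposed fitting such a cone to the cone generated by the data, but gave no guarantee for the fit. We determine how well this can be done in polynomial time. Using $(1+\delta)k$ rays, we fit the entire data cone within a factor $O(\delta^{-1/2})$ of the best error achievable with $k$ rays. The factor does not depend on $k$, the dimension, or the number of extreme rays, and it is optimal up to a constant unless P = NP.

The algorithm rests on a rounding theorem that makes no reference to an objective. Given an entrywise nonnegative matrix $Z$ with $0\preceq Z\preceq I$ and trace at most $k$, *Cone Rounding* finds a nonnegative matrix $A$ with at most $(1+\delta)k$ orthonormal columns such that $I-AA^\top\preceq O(1/\delta)\,(I-Z)$. One hard clustering therefore matches a fractional clustering in every direction at once. We deduce guarantees for clustering under arbitrarily many simultaneous objectives, and a Helly-type theorem for fitting cones.

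## 1 Introduction

Nonnegative matrix factorization approximates a matrix $X\in\mathbb R_+^{m\times n}$ of $m$ features and $n$ samples by a product $WH$ of nonnegative factors [2]. In orthogonal NMF one also requires $HH^\top=I$ [3]. The rows of $H$ then have disjoint supports, which serve as clusters of samples. We write $A=H^\top$ and call $\operatorname{cone}(A)$ an *orthogonal cone*. Its *rays* are the columns of $A$.

The Cone Collapse method [1] approaches this problem geometrically. It first computes the extreme rays of the *data cone* $K=\operatorname{cone}(X^\top)\subseteq\mathbb R^n_+$. It then looks for an orthogonal cone with $k$ rays that captures $K$. Only the first stage is analyzed in [1], although the second stage produces the clustering.

An orthogonal cone with $k$ rays can contain $K$ only if the nonzero columns of $X$ have at most $k$ distinct directions. In general one must ask how close it can come. Let $u_1,\dots,u_c$ generate the extreme rays of $K$, scaled so that $\|u_l\|_1=1$. For $x\ge0$, the nearest point of $\operatorname{cone}(A)$ in Euclidean distance is $AA^\top x$. We define the *cone error*

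$$\operatorname{err}(K,A):=\max_{x\in K,\ \|x\|_1=1}\operatorname{dist}(x,\operatorname{cone}(A))=\max_{l}\|(I-AA^\top)u_l\|_2, \tag{1}$$

where the equality follows from convexity. Let $\mathrm{OPT}_k(K)$ be its minimum over orthogonal cones with at most $k$ rays.

Like the method of [1], this objective is unchanged by rescaling features, duplicating them, or adding mixtures of them. It is hard to optimize because it imposes $c$ separate clustering objectives, one per extreme ray, on a single clustering.

**Our approach.** If $A$ has at most $k$ rays, then $AA^\top$ lies in the convex set

$$\mathcal Z_k:=\{Z=Z^\top:\ Z_{ij}\ge0,\ \ 0\preceq Z\preceq I,\ \ \operatorname{tr}Z\le k\}.$$

If signs did not matter, rounding $Z\in\mathcal Z_k$ would be easy. The projection $P$ onto the eigenvectors with eigenvalue at least $1/(1+\delta)$ has rank at most $(1+\delta)k$ and satisfies $I-P\preceq(1+1/\delta)(I-Z)$. We show that a *nonnegative* projection achieves the same bound up to an absolute constant.

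The algorithm follows the outline of Cone Collapse: it begins with the whole orthant and then adds and removes rays. Its rays stay orthogonal throughout, and its decisions are governed by a log-determinant barrier.

**Contributions.**

- **Rounding in every direction** (Theorem 4.4). Every $Z\in\mathcal Z_k$ can be rounded in deterministic polynomial time to an orthogonal cone with at most $(1+\delta)k$ rays and $I-AA^\top\preceq(C/\delta)(I-Z)$. The dependence on $\delta$ is optimal.
- **The approximability of cone fitting** (Theorem 5.3). For small fixed $\delta$, the best polynomial-time approximation factor for (1) with $(1+\delta)k$ rays is $\Theta(\delta^{-1/2})$, unless P = NP. No assumption is made on the data.
- **Arbitrarily many objectives** (Corollary 5.4). The upper bound extends to a maximum of any number of quadratic losses. It also covers simultaneous $k$-means and Euclidean $k$-median clustering over any number of views.
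- **A Helly-type theorem** (Theorem 5.5). If every $8k$ extreme rays can be fitted within $\varepsilon$ using $k$ rays, then the whole cone can be fitted within $O(\varepsilon/\sqrt\delta)$ using $(1+\delta)k$ rays.

**Organization.** Section 2 discusses earlier work and Section 3 describes the algorithm. Section 4 proves the rounding theorem, Section 5 applies it, and Section 6 lists what remains open. The lemmas are proved in the Appendix.

## 2 Related work

**Orthogonal NMF and the data cone.** For the Frobenius loss, Asteris, Papailiopoulos and Dimakis [4] gave an approximation scheme for fixed $k$. Charikar and Hu [5] gave a constant-factor approximation for all $k$, and asked whether constant factors are possible for other measures of fit. Running their algorithm on the extreme rays approximates (1) within $O(\sqrt c)$. Corollary 5.4 answers their question, with one orthogonal factor and $\delta k$ extra rays, for a large class of measures. Theorem 5.3 shows that for (1) the extra rays are necessary unless P = NP.

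The second stage of [1] minimizes the sum of squared errors of the unit extreme rays. Even its global optimum can fit the cone arbitrarily badly. Take $n=3$ and $k=2$. Let the extreme rays be $e_1$ and two equally large, very tight bunches near $(0,1,1+t)$ and $(0,1+t,1)$. The rays $e_2,e_3$ have total squared error $1+o(1)$. As the bunches grow, the span of the least-squares solution must therefore approach the plane of $e_2,e_3$, and its cone error tends to $1$. The rays $e_1$ and $(0,1,1)/\sqrt2$ have cone error $O(t)$.

**Relaxations and worst-case objectives for clustering.** Adding the constraint $Z\mathbf1=\mathbf1$ to $\mathcal Z_k$ gives the $k$-means relaxation of Peng and Wei [6]. The trade-off between $(1+\delta)k$ centers and cost $O(1/\delta)$ goes back to Lin and Vitter [7]. Their rounding, like the recent algorithms in [8, 9], is tailored to one given metric. Socially fair clustering [10] takes a maximum over groups of samples, again in one metric. In (1), each extreme ray induces its own geometry.

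Clustering in spectral norm was studied in [11, 12]. For $k$ orthonormal features with optimal squared error $\varepsilon$, Sinop [12] finds exactly $k$ clusters with squared error $O(\sqrt\varepsilon)$. Without nonnegativity, (1) is the outer radius problem, whose semidefinite relaxation was analyzed in [13].

**Barriers and local search.** Our proofs combine several known ideas. Adding and dropping centers is standard in local search for facility location [14]. Controlling a sum of matrices by a barrier comes from Batson, Spielman and Srivastava [15], and Lau and Zhou [16] combine spectral potentials with local search. Disjointly supported Lipschitz functions of a spectral embedding appear in higher-order Cheeger inequalities [17].

The hardness proof encodes a min–max item selection problem [18] and relies on a theorem of Guruswami and Lee [19]. The Helly-type theorem uses volume sampling identities [20] and dual-set sparsification [21], in the spirit of feature selection for $k$-means [22].

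## 3 Method

### 3.1 Cone Rounding Algorithm

We first treat the case where $Z\in\mathcal Z_k$ is irreducible and has largest eigenvalue $1$. By the Perron–Frobenius theorem, the kernel of $L:=I-Z$ is spanned by a vector $a>0$. Put

$$\pi_i:=a_i^2,\qquad \omega_{ij}:=a_ia_jZ_{ij},\qquad\text{so that}\quad \sum_j\omega_{ij}=\pi_i .$$

For $g\in\mathbb R^n$ and the entrywise product $x=a\odot g$, we have

$$\|x\|^2=\sum_i\pi_ig_i^2=:\|g\|_\pi^2,\qquad x^\top Lx=\tfrac12\sum_{i,j}\omega_{ij}(g_i-g_j)^2=:\mathcal E(g). \tag{2}$$

Fix $\delta\in(0,1]$ and set

$$\eta=\tfrac1{4000},\qquad\theta=\tfrac1{250},\qquad s=10^{-8}\delta .$$

Let $L^+$ be the pseudoinverse of $L$. The positive semidefinite matrices $Z$ and $L^+$ commute, so we can embed the samples by

$$Y:=(ZL^+)^{1/2},\qquad \psi_i:=\sqrt s\,Ye_i/a_i .$$

A *state* consists of a set $J\subseteq[n]$ of centers and an assignment $\sigma:[n]\to J$. Its clusters are $S_j=\sigma^{-1}(j)$. Its scatter matrix and potential are

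$$M:=\sum_i\pi_i(\psi_i-\psi_{\sigma(i)})(\psi_i-\psi_{\sigma(i)})^\top,\qquad \Psi:=\eta|J|-\log\det(I-M).$$

The algorithm maintains $M\prec I$. Each state defines distances, distances to the nearest center, and costs:

$$d_{ij}:=\|(I-M)^{-1/2}(\psi_i-\psi_j)\|,\qquad D_i:=\min_{j\in J}d_{ij},\qquad w_i:=\pi_id_{i\sigma(i)}^2 .$$

For $j\in[n]$, let $B_j:=\{i:2d_{ij}\le d_{i\sigma(i)}\}$ be the set of samples that would at least halve their distance by moving to $j$. For $j\in J$, the costs of the cluster $S_j$ before and after deleting its center are

$$\alpha_j:=\sum_{i\in S_j}w_i,\qquad \beta_j:=\sum_{i\in S_j}\pi_i\min_{l\in J\setminus\{j\}}d_{il}^2 .$$

**Intuition.** The condition $M\prec I$ is what gives the bound in every direction. It holds at the start, when each sample is its own cluster and the cone is the full orthant. The potential charges $\eta$ for each ray and becomes infinite when the bound is about to fail. As the scatter in some direction nears its limit, the metric stretches that direction, and further merging along it becomes expensive. The analysis must show that few rays remain when the search stops.

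---

**Algorithm 1: Cone Rounding**

**Require:** irreducible $Z\in\mathcal Z_k$, a vector $a>0$ with $Za=a$, and $\delta\in(0,1]$.

1. Set $J\gets[n]$ and $\sigma(i)\gets i$ for all $i$.
2. **Repeat:** recompute the quantities above and perform the first move that applies.
   - *Isolate.* If $w_i>2\eta$ for some $i$, put $i$ in $J$ and set $\sigma(i)\gets i$.
   - *Add.* If $\sum_{i\in B_j}w_i>2\eta$ for some $j\in[n]$, choose $U\subseteq B_j$ with $2\eta<\sum_{i\in U}w_i\le4\eta$. Put $j$ in $J$ and assign $U$ to $j$.
   - *Reassign.* If $w_i\ge\eta/n$ and $d_{i\sigma(i)}>(1+\theta)D_i$ for some $i$, assign $i$ to a nearest center.
   - *Remove.* If $|J|\ge2$ and some $j\in J$ has $\alpha_j\le21\eta$ and $\beta_j\le\alpha_j+\eta/2$, delete $j$ from $J$. Assign each sample of $S_j$ to a nearest remaining center.
3. **Until** no move applies.
4. **Return** the matrix $A$ with columns $(a\odot\mathbf1_{S_j})/\|a\odot\mathbf1_{S_j}\|$, one for each nonempty cluster.

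---

**Discussion:**

- The set $U$ in *Add* can be found greedily, since every $w_i\le2\eta$ when that move is reached.
- The columns of $A$ are nonnegative and exactly orthonormal, and their span contains $a$.
- The algorithm sees only $Z$. It uses neither the data nor the objective.

### 3.2 Orthogonal NMF using Cone Rounding

A general $Z\in\mathcal Z_k$ is a direct sum of irreducible blocks, which we round separately. Let $Z'$ be a block and $\rho\le1$ its largest eigenvalue. If $\rho<1-\delta/4$, the block receives no ray. Otherwise we run Algorithm 1 on $Z'/\rho$.

To factorize $X$, we solve the semidefinite program

$$\nu_k(K):=\min_{Z\in\mathcal Z_k}\ \max_l\ u_l^\top(I-Z)u_l , \tag{3}$$

round its solution to $A$, and output

$$W:=XA\ge0,\qquad H:=A^\top\ge0,\qquad HH^\top=I .$$

By (1), $\nu_k(K)\le\mathrm{OPT}_k(K)^2$. The objective in (3) is the same whether the maximum runs over the extreme rays or over all $\ell_1$-normalized nonzero rows of $X$.

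## 4 Theoretical justification

For a given state, define the local and total energies

$$h_i:=\sum_j\omega_{ij}d_{ij}^2,\qquad E:=\tfrac12\sum_ih_i .$$

Call a sample *negligible* if $w_i<\eta/n$. The negligible samples have total cost at most $\eta$. We use three lemmas about Algorithm 1.

**Lemma 4.1 (every move lowers the potential).** *Each move preserves $M\prec I$ and decreases $\Psi$ by at least $\theta\eta/n$. The algorithm stops after at most $250n^2$ moves.*

**Lemma 4.2 (cost is bounded by trace and energy).** *In the final state, every non-negligible sample satisfies $w_i\le20(\eta Z_{ii}+h_i)$.*

**Lemma 4.3 (each cluster uses almost a unit of trace).** *In the final state, $|J|\le\operatorname{tr}Z+8102\,E/\eta$.*

Appendices A–C contain the proofs. By Lemma 4.3, it suffices to show that the energy is small. The barrier could inflate the energy by stretching the metric, but it does so only in proportion to the total cost. Lemma 4.2 bounds that cost in terms of the trace and the energy. Since $s$ is small, the two estimates together bound both quantities.

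**Theorem 4.4.** *There is an absolute constant $C$ with the following property. For every $Z\in\mathcal Z_k$ and $\delta\in(0,1]$, the rounding of Section 3 returns $A\in\mathbb R_+^{n\times r}$ with $A^\top A=I_r$,*

$$r\le(1+\delta)\operatorname{tr}Z\qquad\text{and}\qquad I-AA^\top\preceq\frac C\delta\,(I-Z).$$

*If $Z\mathbf1=\mathbf1$, the columns of $A$ are the normalized indicator vectors of a partition of $[n]$. For rational input, rays with these properties can be computed in deterministic polynomial time.*

*Proof.* We take $C=10^8+1$. We first analyze Algorithm 1, writing $\tau=\operatorname{tr}Z\ge1$, and then assemble the blocks.

**The energy is small.** Let $\Sigma:=\frac12\sum_{i,j}\omega_{ij}(\psi_i-\psi_j)(\psi_i-\psi_j)^\top$. For $y\in\mathbb R^n$, the vector with entries $g_i=y^\top\psi_i$ satisfies $a\odot g=\sqrt s\,Yy$. So (2) gives

$$\Sigma=sYLY=sZL^+L\preceq sZ .$$

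Write $(I-M)^{-1}=I+Q$. Then $Q=(I-M)^{-1}M\succeq0$ and $\operatorname{tr}Q=\sum_iw_i$. Since $Z\preceq I$,

$$E=\operatorname{tr}\big((I+Q)\Sigma\big)\le s\Big(\tau+\sum_iw_i\Big).$$

In the final state, Lemma 4.2 gives $\sum_iw_i\le\eta+20\eta\tau+40E$. Therefore

$$E\le\frac{1+21\eta}{1-40s}\,s\tau\le1.1\,s\tau .$$

**Few rays remain.** Lemma 4.3 now yields

$$|J|\le\tau\,(1+8102\cdot4000\cdot1.1\,s)\le(1+0.4\,\delta)\,\tau. \tag{4}$$

**The error is small in every direction.** Let $R=I-AA^\top$, and let $y$ and $g$ be as above. The vector with entries $a_ig_{\sigma(i)}$ lies in the span of $A$. Hence

$$s\|RYy\|^2\le\sum_i\pi_i(g_i-g_{\sigma(i)})^2=y^\top My\le\|y\|^2 ,$$

and so $RY^2R\preceq s^{-1}I$.

The matrix $LL^+$ is the projection onto $a^\perp$, and $Ra=0$, so $RLL^+=R$. Since $Y^2=L^+-LL^+$, we obtain

$$RL^+R=RY^2R+R\preceq(1+1/s)I .$$

For every $x$ it follows that

$$x^\top Rx=\|R(L^+)^{1/2}L^{1/2}x\|^2\le(1+1/s)\,x^\top Lx\le(C/\delta)\,x^\top Lx .$$

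**Assembling the blocks.** A block $Z'$ with $\rho<1-\delta/4$ satisfies $I\preceq(4/\delta)(I-Z')$, so it needs no ray. Any other block satisfies $I-Z'/\rho\preceq I-Z'$, so the bound just proved transfers to $Z'$. By (4), its number of rays is at most

$$\frac{1+\delta/2}{1-\delta/4}\operatorname{tr}Z'\le(1+\delta)\operatorname{tr}Z'. \tag{5}$$

Summing over the blocks proves both inequalities. If $Z\mathbf1=\mathbf1$, every block has $\rho=1$ and $a=\mathbf1$, so the output is a partition. The running time follows from Lemma 4.1 and Appendix F. ∎

The factor $1/\delta$ cannot be improved. Take $Z=(k/n)I$ with $n=\lfloor(1+\delta)k\rfloor+1$. For any admissible $A$, the matrix $I-AA^\top$ has eigenvalue $1$. The factor must therefore be at least $n/(n-k)\ge\frac12\min\{k,1/\delta\}$.

## 5 Fitting the data cone

We need two more lemmas, proved in Appendices D and E. The first turns a hypergraph into a cone. The second passes from small sets of extreme rays to weighted averages over all of them.

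**Lemma 5.1 (encoding a hypergraph).** *Let $q\ge2$ and consider a $q^2$-uniform hypergraph on $N$ vertices. Put $k=2N-\lceil N/q\rceil$ and $\gamma=1/(2Nq)$. In polynomial time one can construct a data cone $K\subseteq\mathbb R_+^{2N}$ with the following properties.*

1. *If some set of at least $N/q$ vertices meets every edge in at most $2q$ vertices, then $\mathrm{OPT}_k(K)\le2\gamma\sqrt q$.*
2. *If every set of at least $N/(2q)$ vertices contains an edge, then every orthogonal cone with at most $(1+\frac1{4q})k$ rays has cone error at least $\gamma q/2$.*

**Lemma 5.2 (small subcones control averages).** *Suppose that every cone generated by at most $8k$ extreme rays of $K$ has $\mathrm{OPT}_k\le\varepsilon$. Then for every probability vector $p\in\mathbb R^c$, some orthogonal cone with at most $k$ rays satisfies $\sum_lp_l\|(I-AA^\top)u_l\|^2\le44\varepsilon^2$.*

**Theorem 5.3.**

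*(a) A deterministic polynomial-time algorithm, given rational $X\ge0$, an integer $k\ge1$ and rational $\delta\in(0,1]$, finds an orthogonal cone with at most $(1+\delta)k$ rays and*

$$\operatorname{err}(K,A)\le\sqrt{2C/\delta}\ \mathrm{OPT}_k(K).$$

*(b) Fix $\delta\in(0,\frac18]$. Unless P = NP, no polynomial-time algorithm achieves this guarantee with $1/(10\sqrt\delta)$ in place of $\sqrt{2C/\delta}$.*

*In particular, with at most $k$ rays one can achieve the factor $O(\sqrt k)$, but no constant factor unless P = NP.*

*Proof.* **Upper bound.** Appendix F handles the case $\mathrm{OPT}_k(K)=0$ directly. In the remaining case it solves (3) accurately enough to obtain $Z\in\mathcal Z_k$ of value at most $2\,\mathrm{OPT}_k(K)^2$. Theorem 4.4 then gives, for every $l$,

$$\|(I-AA^\top)u_l\|^2=u_l^\top(I-AA^\top)u_l\le\frac{2C}\delta\,\mathrm{OPT}_k(K)^2 .$$

**Lower bound.** Guruswami and Lee [19] prove the following. For all fixed integers $Q,q\ge2$ and every fixed $\xi>0$, it is NP-hard to distinguish between two cases for a $Qq$-uniform hypergraph:

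- the vertices have a $q$-coloring in which each color appears at least $Q-1$ times in each edge;
- every set containing at least a $\xi$ fraction of the vertices contains an edge.

Take $Q=q=\lfloor1/(4\delta)\rfloor$ and $\xi=1/(2q)$. Then $q\ge2$ and $1/(6\delta)\le q\le1/(4\delta)$.

In the first case, each color appears at most $q^2-(q-1)^2<2q$ times in each edge. The largest color class therefore satisfies part 1 of Lemma 5.1. In the second case, part 2 applies to every orthogonal cone with at most $(1+\delta)k$ rays. The two error bounds differ by the factor $\sqrt q/4>1/(10\sqrt\delta)$. An algorithm as in (b) would thus distinguish the cases.

For the last assertion, take $\delta=1/(2k)$ in (a) and an arbitrarily small fixed $\delta$ in (b). ∎

The upper bound used very little about the objective. To state the general form, call a dissimilarity $\kappa$ on $[n]$ *of negative type* if $\kappa(i,j)=\|z_i-z_j\|^2$ for some vectors $z_i$. The cost of a partition $\mathcal P$ under $\kappa$ is

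$$\operatorname{cost}_\kappa(\mathcal P):=\sum_{S\in\mathcal P}\frac1{2|S|}\sum_{i,j\in S}\kappa(i,j).$$

This includes $k$-means and kernel $k$-means. The $\ell_p$ distances with $1\le p\le2$ are also of negative type [23]. For them, the triangle inequality shows that this cost is within a factor $2$ of the $k$-median cost.

**Corollary 5.4.** *Let $\delta\in(0,1]$.*

*(a) Let $\mathcal B$ be a compact set of positive semidefinite matrices and let $\phi(R)=\max_{B\in\mathcal B}\operatorname{tr}(BR)$. Rounding a minimizer of the convex function $\phi(I-Z)$ over $\mathcal Z_k$ gives at most $(1+\delta)k$ rays. Their loss $\phi(I-AA^\top)$ is at most $C/\delta$ times the optimum for $k$ rays.*

*(b) Let $\kappa_1,\dots,\kappa_t$ be rational dissimilarities of negative type, with rational budgets $b_1,\dots,b_t>0$. Suppose that some partition into $k$ parts meets all the budgets. Then in polynomial time one can find a partition into at most $(1+\delta)k$ parts with $\operatorname{cost}_{\kappa_v}\le(2C/\delta)\,b_v$ for every $v$.*

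*Proof.* Part (a) follows from Theorem 4.4, because $\phi$ is homogeneous and monotone in the semidefinite order.

For (b), let $G$ be the Gram matrix of the vectors defining $\kappa$. If $Z\mathbf1=\mathbf1$, then

$$\operatorname{tr}(G(I-Z))=\tfrac12\sum_{i,j}Z_{ij}\kappa(i,j).$$

This equals $\operatorname{cost}_\kappa(\mathcal P)$ when $Z$ is the projection associated with $\mathcal P$. By the ellipsoid method [24], find $Z\in\mathcal Z_k$ with $Z\mathbf1=\mathbf1$ that meets twice the budgets, and apply Theorem 4.4. ∎

Part (a) shows that the normalization in (1) is inessential. Scaling the extreme rays to unit Euclidean length gives the sine of the largest angle between an extreme ray and $\operatorname{cone}(A)$. Part (a) also covers the total squared error of any prescribed number of worst-fitted features, and the Schatten $p$-norms of $X-WH$ for $2\le p\le\infty$.

**Theorem 5.5.** *Suppose that every cone generated by at most $8k$ extreme rays of $K$ has $\mathrm{OPT}_k\le\varepsilon$. Then for every $\delta\in(0,1]$, a single orthogonal cone with at most $(1+\delta)k$ rays satisfies*

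$$\operatorname{err}(K,A)\le\sqrt{44C/\delta}\ \varepsilon .$$

*Proof.* By the minimax theorem and Lemma 5.2,

$$\nu_k(K)=\max_p\ \min_{Z\in\mathcal Z_k}\ \sum_lp_l\,u_l^\top(I-Z)u_l\le44\varepsilon^2 .$$

Apply Theorem 4.4 to a minimizer of (3). ∎

The number $8k$ is optimal up to a constant. Any $k$ extreme rays of the orthant can be fitted exactly, whereas fitting the whole orthant exactly requires $n$ rays.

## 6 Conclusion

A fractional clustering can be replaced by one hard clustering that is nearly as good in every direction. Up to a constant, the loss is the same as that of rounding to an unconstrained subspace. This determines the approximability of fitting an orthogonal cone to a data cone when a fixed fraction of extra rays is allowed.

Three questions remain. First, with no extra rays there is a gap between the factor $O(\sqrt k)$ and the hardness of every constant factor. Second, our constant $C$ is large and unoptimized, and we report no experiments. A practical version would need better parameters and a way to avoid solving (3) in full. Third, our method does not cover the Kullback–Leibler loss that is often used for count data.

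## A Proof for Lemma 4.1

Suppose the samples affected by a move have total cost $\alpha$ before it and $\beta<1$ after it, both measured in the old metric. The new scatter matrix $M'$ satisfies

$$(I-M)^{-1/2}(I-M')(I-M)^{-1/2}=I+P_1-P_2,$$

where $P_1,P_2\succeq0$ have traces $\alpha$ and $\beta$. The right side is positive definite, so $M'\prec I$. Moreover,

$$\det(I+P_1-P_2)=\det(I+P_1)\det\!\big(I-(I+P_1)^{-1/2}P_2(I+P_1)^{-1/2}\big)\ge(1+\alpha)(1-\beta).$$

Thus the barrier increases by at most $-\log(1+\alpha)-\log(1-\beta)$. When $\alpha,\beta\le\frac12$, this is at most $\beta-\alpha+\alpha^2+\beta^2$. The change in $\Psi$ is bounded as follows.

- *Isolate.* Here $\beta=0$ and $\alpha>2\eta$. The change is at most $\eta-\log(1+2\eta)\le-\eta/4$.
- *Add.* Here $2\eta<\alpha\le4\eta$ and $\beta\le\alpha/4$. The change is at most $\eta-\frac32\eta+17\eta^2\le-\eta/4$.
- *Reassign.* Here $\eta/n\le\alpha\le2\eta$ and $\beta\le\alpha/(1+\theta)^2\le(1-\frac32\theta)\alpha$. The change is at most $-\alpha(\frac32\theta-4\eta)\le-\theta\eta/n$.
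- *Remove.* The change is at most $-\eta+\eta/2+(21^2+21.5^2)\eta^2\le-\eta/4$.

Initially $\Psi=\eta n$, and $\Psi\ge0$ always. So there are at most $n^2/\theta=250n^2$ moves. ∎

## B Proof for Lemma 4.2

Fix $i$ and let $T=\{j:3d_{ij}\le D_i\}$. For $j\in T$, the triangle inequality gives

$$d_{j\sigma(j)}\ge D_i-d_{ij}\ge\tfrac23D_i\ge2d_{ij}.$$

Hence $j\in B_i$ and $w_j\ge\frac49\pi_jD_i^2$. In the final state $\sum_{j\in B_i}w_j\le2\eta$, so

$$D_i^2\sum_{j\in T}\pi_j\le\tfrac92\eta. \tag{6}$$

There are two cases.

- Suppose $\sum_{j\in T}\omega_{ij}\ge\pi_i/2$. By Cauchy–Schwarz and $Z^2\preceq Z$,
$$\frac{\pi_i}4\le\Big(\sum_{j\in T}a_jZ_{ij}\Big)^2\le(Z^2)_{ii}\sum_{j\in T}\pi_j\le Z_{ii}\sum_{j\in T}\pi_j .$$
Together with (6), this gives $\pi_iD_i^2\le18\eta Z_{ii}$.
- Otherwise $\sum_{j\notin T}\omega_{ij}>\pi_i/2$. Each $j\notin T$ has $d_{ij}>D_i/3$, so $h_i\ge\pi_iD_i^2/18$.

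In both cases $\pi_iD_i^2\le18(\eta Z_{ii}+h_i)$. If $i$ is not negligible, then $w_i\le(1+\theta)^2\pi_iD_i^2$, because *Reassign* does not apply. Finally, $18(1+\theta)^2\le20$. ∎

## C Proof for Lemma 4.3

If $|J|=1$, the claim follows from $\operatorname{tr}Z\ge1$. Assume $|J|\ge2$. Call $j\in J$ *heavy* if $\alpha_j>21\eta$, and *light* otherwise. We give each center a set $T_j\subseteq[n]$.

**Heavy centers.** Let $T_j$ be the set of non-negligible samples in $S_j$. Their total cost exceeds $20\eta$, so Lemma 4.2 gives

$$1\le\sum_{i\in T_j}Z_{ii}+\frac1\eta\sum_{i\in T_j}h_i. \tag{7}$$

**Light centers.** For every $i\in[n]$, define

$$g_j(i):=\max\Big\{0,\ \min_{l\in J\setminus\{j\}}d_{il}-(1+\theta)d_{ij}\Big\},$$

and let $T_j$ be the support of $g_j$. Minkowski's inequality on $S_j$ gives

$$\sqrt{\beta_j}\le\|g_j\|_\pi+(1+\theta)\sqrt{\alpha_j}.$$

Since *Remove* does not apply, $\beta_j>\alpha_j+\eta/2$. The function $\alpha\mapsto\sqrt{\alpha+\eta/2}-(1+\theta)\sqrt\alpha$ is decreasing, so

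$$\|g_j\|_\pi\ge\big(\sqrt{21.5}-1.004\sqrt{21}\big)\sqrt\eta\ge\sqrt\eta/30 .$$

The vector $x=a\odot g_j$ is supported on $T_j$. The principal submatrix of $Z$ on $T_j$ is positive semidefinite, so its trace is at least $x^\top Zx/\|x\|^2$. By (2), this ratio equals $1-\mathcal E(g_j)/\|g_j\|_\pi^2$. Therefore

$$1\le\sum_{i\in T_j}Z_{ii}+\frac{900}\eta\,\mathcal E(g_j). \tag{8}$$

**The sets are disjoint.** Sets of distinct heavy centers lie in distinct clusters. If $j$ is light and $i\in T_j$, then $j$ is the unique nearest center to $i$. So sets of distinct light centers are disjoint.

If such an $i$ is also non-negligible, then $\sigma(i)=j$. Otherwise we would have $d_{i\sigma(i)}>(1+\theta)d_{ij}=(1+\theta)D_i$, and *Reassign* would apply. Hence $i$ lies in the set of no heavy center.

**Summation.** Each $g_j$ is $(2+\theta)$-Lipschitz with respect to $d$. For a pair $i,i'$, at most two of these functions are nonzero at $i$ or $i'$. Thus

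$$\sum_{j\text{ light}}\mathcal E(g_j)\le2(2+\theta)^2E\le9E .$$

Summing (7) and (8) over all centers gives $|J|\le\operatorname{tr}Z+(2+8100)E/\eta$. ∎

## D Proof for Lemma 5.1

Give each vertex $v$ a pair of coordinates $v^+,v^-$, and put

$$y_v=\frac{e_{v^+}+e_{v^-}}{\sqrt2},\qquad z_v=\frac{e_{v^+}-e_{v^-}}{\sqrt2},\qquad \mu=\frac{\mathbf1}{2N}.$$

The cone $K$ has one generator for each vertex $v$ and one for each edge $F$:

$$x_v=y_v/\sqrt2,\qquad x_F=\mu+\sqrt2\,\gamma\sum_{v\in F}z_v .$$

These vectors are rational and nonnegative, with $\ell_1$ norm $1$. The vector $\mu$ is the average of the $x_v$, so it lies in $K$.

**Part 1.** Choose a subset $U$ of the given set with $|U|=\lceil N/q\rceil$. Use the ray $y_v$ for each $v\in U$, and the two rays $e_{v^+},e_{v^-}$ for each $v\notin U$. These $k$ rays fit every $x_v$ exactly. The squared error of $x_F$ is $2\gamma^2|F\cap U|\le4q\gamma^2$.

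**Part 2.** Let $A$ have $r\le(1+\frac1{4q})k\le2N-N/(2q)$ rays. Write $R=I-AA^\top$ and $\varepsilon=\operatorname{err}(K,A)$. Since $\gamma q/2<1/3$, we may assume $\varepsilon<1/3$.

Every coordinate lies in the support of a ray, since otherwise some $x_v$ would have error at least $1/2$. Suppose the support of a ray $b$ meets the pair of $v$, and let $y$ be the restriction of $y_v$ to that support. Then

$$\|y\|\ge1/\sqrt2,\qquad \|y-(b^\top y)b\|\le\|Ry_v\|\le\sqrt2\,\varepsilon .$$

So the sine of the angle between $b$ and $y$ is at most $2\varepsilon$. It follows that at least $1-4\varepsilon^2>1/2$ of the squared norm of $b$ lies on the pair of $v$. Hence no ray meets two pairs.

Each pair therefore carries one or two rays, and exactly $2N-r\ge N/(2q)$ pairs carry one. The corresponding vertices contain an edge $F$.

The matrix $R$ is block diagonal with respect to the pairs. For $v\in F$ its block is a rank-one projection, so $\|Rz_v\|^2=1-\|Ry_v\|^2\ge1/2$. Since $|F|=q^2$,

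$$2\varepsilon\ge\|R(x_F-\mu)\|=\sqrt2\,\gamma\Big(\sum_{v\in F}\|Rz_v\|^2\Big)^{1/2}\ge\gamma q .\qquad∎$$

## E Proof for Lemma 5.2

We may assume $c>8k$. Let $G$ have columns $\sqrt{p_l}\,u_l$, and let $\lambda_1\ge\dots\ge\lambda_c$ be the eigenvalues of $G^\top G$.

**The spectral tail is small.** We claim that $\sum_{j\ge2k}\lambda_j\le4\varepsilon^2$. This is trivial if $\operatorname{rank}G<2k$, so assume otherwise.

For $T\subseteq[c]$, let $\Gamma_T$ be the Gram matrix of $(u_l)_{l\in T}$, and let $p_T=\prod_{l\in T}p_l$. The $j$th elementary symmetric polynomial of the eigenvalues is the sum of the principal minors of order $j$:

$$\Delta_j=\sum_{|T|=j}p_T\det\Gamma_T .$$

Suppose $|T|=2k$ and $\det\Gamma_T>0$. The vectors indexed by $T$ lie within $\varepsilon$ of a subspace of dimension at most $k$. So the $k$ smallest eigenvalues of $\Gamma_T$ sum to at most $2k\varepsilon^2$, and Cauchy–Schwarz gives

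$$\sum_{l\in T}\det\Gamma_{T\setminus\{l\}}=\det\Gamma_T\cdot\operatorname{tr}\Gamma_T^{-1}\ge\frac k{2\varepsilon^2}\det\Gamma_T .$$

Multiply by $p_T$ and sum over these sets $T$. Since $\sum_lp_l=1$, we obtain $\Delta_{2k-1}\ge k\Delta_{2k}/(2\varepsilon^2)$. On the other hand,

$$2k\,\Delta_{2k}=\sum_{|T|=2k-1}\Big(\prod_{j\in T}\lambda_j\Big)\sum_{j\notin T}\lambda_j\ \ge\ \Delta_{2k-1}\sum_{j\ge2k}\lambda_j .$$

These two inequalities prove the claim.

**Selecting $8k$ rays.** We use the dual-set spectral–Frobenius lemma of [21]:

> Suppose $\sum_{l=1}^cv_lv_l^\top=I_d$, the numbers $b_l$ are nonnegative, and $d<r\le c$. Then there are weights $t_l\ge0$, at most $r$ of them nonzero, such that $\sum_lt_lv_lv_l^\top\succeq(1-\sqrt{d/r})^2I_d$ and $\sum_lt_lb_l\le\sum_lb_l$.

Let $V$ contain the top $d=2k-1$ eigenvectors of $G^\top G$, and let $v_l^\top$ be its rows. The matrix $G(I-VV^\top)$ has columns $f_l$ with $\sum_l\|f_l\|^2\le4\varepsilon^2$. Apply the lemma with $r=8k$ and $b_l=\varepsilon^2p_l+\|f_l\|^2$. This gives

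$$\sum_lt_lv_lv_l^\top\succeq\tfrac14I,\qquad \sum_lt_lb_l\le5\varepsilon^2 .$$

By hypothesis, some $A$ with at most $k$ rays fits every $u_l$ with $t_l>0$ within $\varepsilon$. Put $R=I-AA^\top$. Since $GVv_l=\sqrt{p_l}\,u_l-f_l$,

$$\|RGV\|_F^2\le4\sum_lt_l\|RGVv_l\|^2\le8\sum_lt_lb_l\le40\varepsilon^2 .$$

Therefore $\|RG\|_F^2=\|RGV\|_F^2+\|RG(I-VV^\top)\|_F^2\le44\varepsilon^2$. ∎

## F Implementation with rational arithmetic

Rays are returned as the unnormalized vectors $a\odot\mathbf1_{S_j}$.

**The local search.** Suppose $Z$ and $a$ are rational. Then so is the Gram matrix of the $\psi_i$,

$$\Gamma=s\operatorname{diag}(a)^{-1}ZL^+\operatorname{diag}(a)^{-1}.$$

With $\Lambda=\sum_i\pi_i(e_i-e_{\sigma(i)})(e_i-e_{\sigma(i)})^\top$, we have

$$d_{ij}^2=(e_i-e_j)^\top\Gamma(I-\Lambda\Gamma)^{-1}(e_i-e_j).$$

Every test in Algorithm 1 can be made with squared distances. These depend only on the input and the current assignment, so their bit length stays polynomial.

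**The Perron vector.** For a rational irreducible block $Z'$, the comparison $\rho<1-\delta/4$ is a test of positive definiteness. If $\rho=1$, we may take $a$ rational.

Otherwise, $1-\rho$, the gap between the two largest eigenvalues, and the entries of the unit Perron vector are all at least $2^{-\mathrm{poly}}$ in the input size. Approximating the top eigenpair to polynomially many bits therefore gives rational $\rho'\in[\rho,1]$ and $a>0$ with

$$\Big(1-\frac\delta{20n}\Big)a\le Z'a/\rho'\le a .$$

Increase each diagonal entry of $Z'/\rho'$ by at most $\delta/(20n)$ to obtain $Z''$ with $Z''a=a$. This matrix is nonnegative, irreducible and positive semidefinite, with largest eigenvalue $1$. It satisfies

$$I-Z''\preceq I-Z',\qquad \operatorname{tr}Z''\le(1+\delta/20)\operatorname{tr}Z'/\rho .$$

We run Algorithm 1 on $Z''$. Since $(1+0.4\delta)(1+\delta/20)\le1+\delta/2$, the bound (5) is unchanged.

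**The semidefinite program.** Discard zero rows of $X$ and normalize the others in $\ell_1$. If the nonzero columns have at most $k$ distinct directions, grouping parallel columns gives error $0$.

Otherwise, every orthogonal cone with at most $k$ rays either leaves a nonzero column uncovered or places two nonparallel columns in one cluster. In the first case, its error is at least a positive entry of $X$. In the second, it is at least $m^{-1/2}$ times the smaller singular value of those two columns. Hence $\mathrm{OPT}_k(K)\ge2^{-\mathrm{poly}}$.

The set $\mathcal Z_k$ is bounded and contains a ball of inverse polynomial radius around $(I+\mathbf1\mathbf1^\top)/(4n)$. So the ellipsoid method [24] finds, in polynomial time, a rational $Z\in\mathcal Z_k$ whose value in (3) is at most $\nu_k(K)+\mathrm{OPT}_k(K)^2\le2\,\mathrm{OPT}_k(K)^2$.
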